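# On the existence of a subexponential simplex pivot sequence for oriented matroid programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Every linear program can be solved from any feasible basis by a quasi-polynomial number of simplex pivots. The proof compares objective values. An oriented matroid program has no objective values, and even its nondegenerate simplex pivots can cycle.

We prove that in every oriented matroid program with $m$ basic variables, fewer than $2\exp(\pi\sqrt{2m/3})$ simplex pivots lead from any feasible basis to an optimal basis or to a certificate of unboundedness. Neither nondegeneracy nor acyclicity is assumed. For nondegenerate programs we give a second bound, which is quasi-polynomial when the cycles involve few variables. For dual nondegenerate programs with an optimum, we show that $k$ prescribed variables can be kept nonnegative along a sequence of $\min\{m,n\}\,2^{O(\sqrt k)}$ admissible pivots from a feasible basis, where $n$ is the number of nonbasic variables.

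In contrast, we orient the graph of a simple polytope so that each face has a unique sink, reachable from all its vertices, and yet a shortest path to the sink is exponentially long. Our upper bounds are existence results and do not give a subexponential algorithm.

## 1 Introduction

Consider the linear programming (LP) problem

$$\max c^Tx\quad\text{subject to}\quad Ax\le b,\quad x\ge 0,$$

where $A\in\mathbb R^{m\times n}$. Fukuda and Terlaky [6], extending a result of Fukuda, Lüthi and Namiki [5], proved that if an optimum exists, then at most $m+n$ *admissible* pivots lead from any basis to an optimal one. Admissible pivots obey the sign rules of the primal or dual simplex method, but may destroy feasibility. The paper [6] contrasts this bound with our poor understanding of *simplex* pivots. It also observes that its proof uses the optimal value, which has no meaning for oriented matroids.

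For simplex pivots the dependence on objective values is more serious. Kalai [8, 9], by the method of Kalai and Kleitman [10], obtained simplex sequences of quasi-polynomial length; see also Todd [15]. One selects, among many facets, the one with the largest optimal value. Once that value has been passed, none of these facets is met again. The subexponential randomized algorithms [9, 11] rest on the same principle.

Oriented matroid programming, introduced by Bland [2], keeps only the signs of the dictionaries. It is the natural setting for combinatorial pivot methods. Fukuda [4] and Edmonds and Mandel [3] discovered that in this setting a sequence of strictly improving pivots can return to its starting point. Such programs are called *non-Euclidean*, and for them the principle above breaks down. This leads to the following question.

> (\*) Let an oriented matroid program and a feasible basis be given. How long is a shortest sequence of simplex pivots that solves the program? Is it always subexponential in $m+n$?

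Finite sequences exist by the pivot rules of [2, 4, 14], and Gallagher and Morris [7] studied small cases, including programs with cycles. We know of no earlier subexponential bound that covers non-Euclidean programs. For real data, a strongly polynomial LP algorithm has recently been announced (see [16]), and so has a superpolynomial lower bound on the diameter of simple polytopes (see the bibliography of [17]). We use neither result.

Our main result, Theorem 2.3, answers the second part of (\*) affirmatively. As in [6], we let a known solution guide the pivots. As in [10], we solve a relaxed problem and follow its path until an omitted constraint is met. The new point is to omit the constraints that are tight at the solution. Each of them can be kept tight for good once it is met, so no two facets ever have to be compared. The resulting recursion is the one that counts integer partitions.

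The remainder of this section collects notation and three lemmas. Section 2.1 proves the main result. Section 2.2 combines it with Kalai's argument for nondegenerate programs. Section 3 interpolates between admissible and simplex pivots for dual nondegenerate programs. Section 4 shows that the main result does not follow from the existence of unique, reachable optima on all faces. Section 5 states what remains open.

### 1.1 Oriented Matroid Programs and Dictionaries

We use the dictionary notation of [6] and refer to [1] for oriented matroids. Let $E$ be a set of $m+n$ *variables*, and let $\overline E=E\cup\{f,g\}$. An *oriented matroid program*, or simply a *program*, is an oriented matroid of rank $m+1$ on $\overline E$. We write $\mathcal X$ for its vectors and $\mathcal Y$ for its covectors.

A set $B\subseteq E$ is a *basis* of the program if $B+f$ is a basis of the oriented matroid. Its *nonbasis* is $N=E\setminus B$. For $j\in N+g$, let $X(B,j)$ be the unique vector that is positive at $j$ and zero on the rest of $N+g$. The *dictionary* of $B$ is the sign matrix

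$$d_{ij}=X(B,j)_i\qquad(i\in B+f,\ j\in N+g).$$

For $i\in B+f$, let $Y(B,i)$ be the unique covector that is positive at $i$ and zero on the rest of $B+f$. It satisfies $Y(B,i)_j=-d_{ij}$. The primal and dual basic solutions are $x(B)=X(B,g)$ and $y(B)=Y(B,f)$. For an LP these are the signs of the usual objects, with objective row $f$ and right-hand side column $g$.

A basis is

- *feasible* if $d_{ig}\ge0$ for all $i\in B$;
- *optimal* if it is feasible and $d_{fj}\le 0$ for all $j\in N$;
- *dual inconsistent* if some $s\in N$ has $d_{fs}>0$ and $d_{is}\ge0$ for all $i\in B$.

A feasible basis is *terminal* if it is optimal or dual inconsistent. In the second case it certifies unboundedness.

A pivot on $(r,s)$ replaces $B$ by $B-r+s$. It is *admissible of type II* if $d_{fs}>0$ and $d_{rs}<0$. We need no other admissible pivots. Such a pivot is a *simplex pivot* if both bases are feasible.

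The program is *primal nondegenerate* if $d_{ig}\ne0$ for all $i\in B$ in every dictionary. It is *dual nondegenerate* if $d_{fj}\neq0$ for all $j\in N$ in every dictionary, and *nondegenerate* if both hold.

Given $R\subseteq B$ and $Z\subseteq N$, we may *remove the rows $R$ and the columns $Z$*, that is, contract $R$ and delete $Z$. The variables in $R$ become free and stay basic, and those in $Z$ are fixed at zero. The result is a *subprogram*. We identify its bases with the bases that contain $R$ and avoid $Z$. Its dictionaries are submatrices of the original ones, so it inherits either kind of nondegeneracy.

We use the following standard facts [1, Chapters 3, 7, 8 and 10].

**(M1)** If $X\in\mathcal X$ and $Y\in\mathcal Y$, then the products $X_eY_e$ are all zero or include both signs.

**(M2)** $\mathcal X=-\mathcal X$. If $X,X'\in\mathcal X$ have opposite signs at $e$, then some $W\in\mathcal X$ has $W_e=0$ and $W_i=\operatorname{sign}(X_i+X'_i)$ wherever $X$ and $X'$ do not have opposite signs.

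**(M3)** Oriented matroids of rank two are realizable.

**(M4)** For elements $e_1,\dots,e_t$ and signs $\alpha_1,\dots,\alpha_t$, there is an extension by one element whose sign in each cocircuit $Y$ is the first nonzero term of $\alpha_1Y_{e_1},\dots,\alpha_tY_{e_t}$, or zero if there is none. This is the lexicographic extension.

**(M5)** A program with a feasible basis has an optimal or a dual inconsistent basis [2, 13].

The first lemma is the usual lexicographic perturbation.

**Lemma 1.1** *Let $B$ be a feasible basis of a program. There is a primal nondegenerate program with the same bases and the same dictionaries outside column $g$, in which $B$ is feasible, and whose feasible bases are all feasible in the given program.*

**Proof.** Let $B=\{i_1,\dots,i_m\}$. Apply (M4) to the terms $Y_g,-Y_{i_1},\dots,-Y_{i_m}$, and let the new element replace $g$. For a basis $B'$ and $i\in B'$, put $Y=Y(B',i)$. The new entry in row $i$ and column $g$ is the first nonzero term of

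$$d_{ig},\ Y_{i_1},\dots,Y_{i_m}.$$

Such a term exists, because $Y_f=0$ and no cocircuit vanishes on $B+f$. If it is positive, then $d_{ig}\ge0$. For $B'=B$ it is positive. ∎

Thus a simplex sequence to a terminal basis of the perturbed program is also one for the given program.

**Lemma 1.2 (Ratio test)** *Let $B$ be a basis of a primal nondegenerate program, and let $s\in N$. Suppose that $x(B)$ is positive on $L\subseteq B$, and that $d_{is}<0$ for some $i\in L$. Then exactly one $r\in L$ with $d_{rs}<0$ makes $x(B-r+s)$ positive on $L-r+s$. If $r\in L'\subseteq L$, then the same $r$ is selected for $L'$.*

**Proof.** By (M3), the vectors that vanish on $N-s$ are the sign vectors of a two-dimensional real subspace. Choose $u$ and $v$ in it with signs $x(B)$ and $X(B,s)$. If $d_{is}<0$, then $x(B-i+s)$ is the sign vector of $u+\theta_iv$, where $\theta_i=-u_i/v_i$. The numbers $\theta_i$ are distinct by nondegeneracy. The required $r$ is the one that minimizes $\theta_i$ among the $i\in L$ with $d_{is}<0$. ∎

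The next lemma takes the place of a comparison with the optimal value.

**Lemma 1.3** *Let $B^*$ be an optimal basis of a primal nondegenerate program, with nonbasis $N^*$. Let $B$ be any basis, with dictionary $(d_{ij})$.*

*(a) If $d_{fs}>0$ for some $s\in N$, then $d_{is}<0$ for some $i\in B\cap N^*$.*

*(b) If $x(B)$ is positive on $B\cap N^*$, and $d_{fs}\le0$ for all $s\in N\setminus N^*$, then $y(B)=y(B^*)$. If the program is also dual nondegenerate, this implies $B=B^*$.*

**Proof.** Write $y^*=y(B^*)$. If (a) failed, all products of $X(B,s)$ with $y^*$ would be nonnegative, and the one at $f$ would be positive. This contradicts (M1).

For (b), eliminate $g$ between $x(B^*)$ and $-x(B)$ by (M2). The resulting vector $W$ is zero at $g$ and on $N\cap N^*$, positive on $N\setminus N^*$, and negative on $B\cap N^*$.

The products of $W$ with $y(B)$ are nonnegative outside $f$, so $W_f\le0$. Hence all products of $W$ with $y^*$ are nonpositive, and by (M1) they vanish. Thus $y^*$ is zero on $B\cap N^*$, and therefore on all of $B$. It follows that $y^*=y(B)$. Under dual nondegeneracy, the supports of these two covectors in $E$ are $N^*$ and $N$. ∎

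In particular, if a nondegenerate program has an optimal basis, this is its only terminal basis.

## 2 Simplex pivots

We first treat all programs. We then show how the bound improves when the cycles are confined to few variables.

### 2.1 The general case

**Problem 2.1** *Given a program and a feasible basis $B$, find a short sequence of simplex pivots from $B$ to a terminal basis.*

By Lemma 1.1 we may assume primal nondegeneracy. The basic step is to imitate a sequence that solves a relaxation.

**Lemma 2.2** *Let $B$ be a feasible basis of a primal nondegenerate program, and let $R\subseteq B$. Suppose that, after the rows $R$ are removed, $\ell$ simplex pivots lead from $B$ to a terminal basis. Then the program has a simplex sequence from $B$ of one of the following kinds.*

*(i) It has length at most $\ell$, keeps $R$ basic, and ends at a terminal basis.*

*(ii) It has length at most $\ell+1$, and a variable of $R$ leaves the basis at its last pivot and not before.*

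**Proof.** Use the entering variables of the given sequence, but apply the ratio test to all rows. If the test selects a row of $R$, we have (ii). Otherwise it selects the same row as the given sequence, by Lemma 1.2.

Suppose that we reach the end in this way. The final basis is feasible. If it is optimal for the subprogram, it is optimal. Otherwise some column $s$ has $d_{fs}>0$ and no negative entry outside $R$. Either this column has no negative entry at all, which gives (i), or one more simplex pivot gives (ii). ∎

If $n=0$, every feasible basis is terminal. If $n=1$, one simplex pivot suffices, because it reverses the sign of the only reduced cost. For $n\ge2$ we use the following recursion.

**Simplex Sequence Algorithm**
(General program)

**Init.** Given are a primal nondegenerate program and a feasible basis $B$. Choose a basis $B^*$ by (M5), and a *target set* $T\subseteq N^*$ of size $n-1$ as follows.

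- If $B^*$ is optimal, let $T$ be any such set.
- Otherwise let $T=N^*-s^*$, where column $s^*$ shows that $B^*$ is dual inconsistent.

If $T\cap N\neq\emptyset$, go to **Fix**. Otherwise $T\subseteq B$; go to **Relax**.

**Relax.** Remove the rows $T$ and solve the subprogram recursively, starting from $B$. Follow its sequence as in Lemma 2.2. In case (i), **Stop**. In case (ii), go to **Fix**.

*Observe:* the subprogram has $m-n+1$ rows and $n$ columns.

**Fix.** Some $j\in T$ is now nonbasic. Remove column $j$ and solve the subprogram recursively, starting from the current basis. Perform its pivots and **Stop**.

*Observe:* the subprogram has $m$ rows and $n-1$ columns. Its simplex pivots are simplex pivots of the whole program.

Let $p(m,k)$ be the number of partitions of the integers $0,1,\dots,m$ into parts of size at most $k$. The empty partition is counted.

**Theorem 2.3** *Let $B$ be a feasible basis of an oriented matroid program with $m$ basic and $n\ge1$ nonbasic variables. There is a sequence of at most*

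$$2\,p(m,n-1)-1\;<\;2\exp\!\big(\pi\sqrt{2m/3}\big)$$

*simplex pivots from $B$ to a terminal basis.*

**Proof.** We first show that the basis $B'$ reached in **Fix** is terminal for the whole program. It is feasible. If it is dual inconsistent for the subprogram, the same column shows that it is dual inconsistent for the program. So assume that $d_{fs}\le0$ for all $s\in N'-j$, where $N'$ is its nonbasis.

If $B^*$ is optimal, then $j\in N^*$, and Lemma 1.3(b) gives $y(B')=y(B^*)$. Hence $B'$ is optimal.

If $B^*$ is dual inconsistent, consider $X(B^*,s^*)$. This vector is positive at $f$, zero at $g$ and $j$, and nonnegative on $E$. The covector $y(B')$ is positive at $f$ and nonnegative on $E-j$. This contradicts (M1), so the case cannot occur.

Now let $\ell(m,n)$ be one plus the largest number of pivots that the algorithm makes on a program of size $m\times n$. We have $\ell(m,1)\le2$. For $n\ge2$, the two observations give

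$$\ell(m,n)\le \ell(m-n+1,\,n)+\ell(m,\,n-1).$$

The first term is absent when $m<n-1$, since **Relax** is then impossible.

On the other hand, $p(m,0)=1$. Distinguishing whether a part equal to $k$ occurs gives

$$p(m,k)=p(m-k,k)+p(m,k-1),$$

again without the first term when $m<k$. Induction on $m+n$ yields $\ell(m,n)\le 2p(m,n-1)$.

The remaining estimate is classical. For $t>0$,

$$\ln p(m,k)\le tm+\sum_{j\ge1}\ln\frac1{1-e^{-tj}}=tm+\sum_{i\ge1}\frac1{i(e^{ti}-1)}\le tm+\frac{\pi^2}{6t}.$$

For $m\ge1$, take $t=\pi/\sqrt{6m}$. The case $m=0$ is trivial. ∎

**Remark 2.4** *The exponential estimate does not depend on $n$. By duality, fewer than $2\exp(\pi\sqrt{2n/3})$ dual simplex pivots solve any program from a dual feasible basis.*

**Remark 2.5** *The algorithm needs a basis $B^*$ for each subprogram that it meets. The criss-cross method [13] finds these bases, but its work is not covered by the bound. Like the theorem of [6], Theorem 2.3 counts only the pivots of the final sequence.*

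### 2.2 Programs whose cycles involve few variables

Call a pivot on $(r,s)$ *ascending* if $d_{fs}>0$, $d_{rs}<0$ and $d_{rg}>0$. The basis need not be feasible. In a nondegenerate program, every simplex pivot of every subprogram is ascending.

The *cycle width* of a program is the largest number of distinct variables that leave the basis along a closed walk of ascending pivots. It is zero if there is no such walk, and it does not increase in subprograms. An LP has cycle width zero, because an ascending pivot increases the objective value.

The following proof is Kalai's [8, 9], with reachability in place of objective values and with Theorem 2.3 as the base of the recursion.

**Theorem 2.6** *In a nondegenerate program with $m,n\ge1$ and cycle width at most $\kappa$, fewer than*

$$2\,(2n)^{1+\log_2m}\exp\!\big(2\pi\sqrt{\kappa/3}\big)$$

*simplex pivots lead from any feasible basis to a terminal basis.*

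**Proof.** Fix $\kappa$. Let $\tau(m,n)$ be the largest length of a shortest such sequence, over all nondegenerate programs with at most $m$ rows, at most $n$ columns, and cycle width at most $\kappa$. Put $h=\lfloor m/2\rfloor$. We claim that

$$\tau(m,n)\le\tau(h,n)+1+\tau(m,n-1)+\tau(h+\kappa,n).\tag{1}$$

Let $B$ be feasible. Let $I$ be the set of $i\in B$ that can be made nonbasic by at most $\tau(h,n)+1$ simplex pivots. If $|I|\le h$, apply Lemma 2.2 with $R=B\setminus I$. Case (ii) contradicts the definition of $I$, so a terminal basis is reached within $\tau(h,n)$ pivots. We may therefore assume $|I|>h$, and then $|B\setminus I|\le h$.

For each $j\in I\cup N$, first make $j$ nonbasic, and then solve the subprogram with column $j$ removed. This reaches a terminal basis $B_j$ of that subprogram within $\tau(h,n)+1+\tau(m,n-1)$ pivots. If some $B_j$ is dual inconsistent, we are done. Otherwise $B_j$ is the only terminal basis of its subprogram. By Theorem 2.3, it is then reachable from every feasible basis in which $j$ is nonbasic.

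Choose $j$ so that every $B_i$ reachable from $B_j$ can also reach $B_j$. This is possible because reachability is a preorder on a finite set. Let $C$ be the set of variables of $B_j$ that leave the basis in some simplex sequence from $B_j$.

If $i\in C\cap(I\cup N)$, then a walk from $B_j$ makes $i$ nonbasic, continues to $B_i$, and returns to $B_j$. Concatenating these closed walks shows that there are at most $\kappa$ such $i$. Hence $|C|\le h+\kappa$. Apply Lemma 2.2 at $B_j$ with $R=B_j\setminus C$. Case (ii) is again impossible, and (1) follows.

Since $\tau(m,0)=0$, summing (1) over the number of columns gives

$$\tau(m,n)+1\le 2n\,\big(\tau(h+\kappa,n)+1\big).$$

The substitution $m\mapsto h+\kappa$ replaces $m-2\kappa$ by at most half of it. After $1+\lfloor\log_2m\rfloor$ substitutions, at most $2\kappa$ rows remain. Finally, Theorem 2.3 gives $\tau(2\kappa,n)+1\le2\exp(2\pi\sqrt{\kappa/3})$. ∎

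## 3 Admissible pivots with protected variables

Admissible pivots need not keep any variable nonnegative, while simplex pivots keep all of them so. We now consider the cases in between.

**Problem 3.1** *Given a feasible basis $B$ and a set $K\subseteq E$, find a short sequence of admissible pivots from $B$ to an optimal basis, along which the variables in $K$ remain nonnegative.*

We assume that the program is dual nondegenerate and has an optimal basis. Apply Lemma 1.1. The perturbed program is nondegenerate. It has no dual inconsistent basis, since that basis would be dual inconsistent in the given program as well, and (M1) excludes this when an optimal basis exists. So by (M5) it has an optimal basis $B^*$.

The choice of an entering variable outside $N^*$ in the following algorithm comes from [5, 6].

**Admissible Sequence Algorithm**
(Protected set $K$)

**Init.** Given are $B$, $K$ and $B^*$. Throughout, $x(B)$ will be positive on $B\cap(K\cup N^*)$.

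**Set-up.** If $B=B^*$, **Stop**. Otherwise let $Q$ be the subprogram that keeps only the rows $B\cap(K\cup N^*)$ and the columns $N\cap(K\setminus N^*)$. Put $R=B\cap N^*$.

*Observe:* $B$ is feasible for $Q$. If the rows $R$ are removed from $Q$, its remaining variables are exactly $K\setminus N^*$.

**Optimize.** Take a shortest simplex sequence that solves $Q$ without the rows $R$. Follow it in $Q$ as in Lemma 2.2. In case (ii), return to **Set-up**. In case (i), go to **Release**.

*Observe:* in case (ii), $|N\setminus N^*|$ has decreased by one, and $N\setminus(K\cup N^*)$ is unchanged. In case (i), both sets have kept their size.

**Release.** Choose $s\in N\setminus(K\cup N^*)$ with $d_{fs}>0$. Pivot in column $s$, using the ratio test for the rows $B\cap(K\cup N^*)$. Return to **Set-up**.

*Observe:* $|N\setminus(K\cup N^*)|$ decreases by one, and $|N\setminus N^*|$ does not increase.

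**Theorem 3.2** *Let a dual nondegenerate program have an optimal basis. Let $B$ be a feasible basis, and let $K\subseteq E$ have size $k$. There is a sequence of at most*

$$4\min\{m,n\}\,\exp\!\big(\pi\sqrt{2k/3}\big)$$

*admissible pivots of type II from $B$ to an optimal basis, along which all variables in $K$ are nonnegative. If the program is an LP and $k\ge1$, then $4\min\{m,n\}\,(2k)^{1+\log_2k}$ pivots suffice.*

**Proof.** We check that **Release** can be carried out. When it is called, $B$ is terminal for $Q$ and still contains the nonempty set $R$. By Lemma 1.3(a), $B$ is not dual inconsistent for $Q$, so it is optimal for $Q$.

Since $B\ne B^*$, Lemma 1.3(b) gives $s\in N\setminus N^*$ with $d_{fs}>0$. This $s$ is not a column of $Q$, so $s\notin K$. By Lemma 1.3(a), column $s$ has a negative entry in $R$. Thus the ratio test applies.

All pivots are admissible of type II, and all of them preserve the invariant. The integer

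$$|N\setminus N^*|+|N\setminus(K\cup N^*)|$$

starts at no more than $2\min\{m,n\}$, and decreases between any two visits to **Set-up**. Each round makes at most $\ell+1$ pivots, where $\ell$ is the length of a shortest simplex sequence in a subprogram with at most $k$ variables.

Theorem 2.3 gives $\ell+1\le2\exp(\pi\sqrt{2k/3})$. For an LP, the perturbation of Lemma 1.1 is realized by a small change of the right-hand side. Theorem 2.6 with $\kappa=0$ then gives $\ell+1\le2(2k)^{1+\log_2k}$.

Finally, a variable that is nonnegative in a basic solution of the perturbed program is nonnegative in the corresponding solution of the given program. ∎

**Remark 3.3** *Under the assumptions of Theorem 3.2, the length is polynomial in $m+n$ when $k=O(\log^2(m+n))$. For an LP it is polynomial even when $k=2^{O(\sqrt{\log(m+n)})}$.*

## 4 An exponential example outside oriented matroids

In a nondegenerate program with a bounded feasible region, each face has a unique optimal vertex, and simplex pivots within the face lead to it from every other vertex. If the graph is also acyclic, these properties are all that Kalai's argument needs. One may ask whether they give Theorem 2.3 in the presence of cycles. They do not.

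**Theorem 4.1** *For every $k\ge1$ there is a simple polytope of dimension $2k+3$, with at most $18k+7$ facets, whose graph can be oriented so that:*

*(a) every nonempty face has a unique sink, and a directed path within the face leads to it from each vertex of the face;*

*(b) from some vertex, every directed path to the sink of the polytope has at least $2^{k+1}-1$ edges.*

The example consists of cubes placed over points of the plane. A path circles the origin while the cube coordinates store a counter. Orienting the cubes independently of one another is an idea from the product construction of Schurr and Szabó [12].

**The polytope.** Let $\Pi\subset\mathbb R^2$ be a convex polygon with vertices $z_0,\dots,z_{2k}$ and with the origin in its interior. For $c\in\{0,\dots,2k\}$ and $\sigma\in\{+,-\}$, choose a triangle in the interior of $\Pi$ with the origin in its own interior. Let $\gamma_c^\sigma$ be its gauge, which is a maximum of three linear forms. Put

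$$\varphi_0^\sigma=\gamma_0^\sigma,\qquad \varphi_c^\sigma=\max\{1,\gamma_c^\sigma\}\quad(c\ge1).$$

For $M$ larger than all values of these functions on $\Pi$, define

$$P=\{(z,w):\ z\in\Pi,\ \ \sigma w_c+\varphi_c^\sigma(z)\le M\ \text{ for all }c,\sigma\}.$$

This system has $(2k+1)+6+16k$ linear inequalities.

The *creases* of a function are the segments between its linear pieces. Those of $\varphi_0^\sigma$ are three radial segments from the origin to $\partial\Pi$. For $c\ge1$ they are the three sides of the triangle and three radial segments from its corners to $\partial\Pi$.

Choose the triangles generically. Then no two radial creases lie on the same ray, and no crease contains a vertex of $\Pi$. Away from the origin, creases of different functions meet only in transversal crossings of two segments, interior to both.

At a vertex of $P$, each $w_c$ is at its upper or its lower bound. We record this by a sign $\sigma_c$. The point $z$ is a vertex of the subdivision of $\Pi$ by the creases of the functions $\varphi_c^{\sigma_c}$. Exactly $2k+3$ inequalities are tight, so $P$ is simple.

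An edge of $P$ is either *vertical*, changing one sign over a fixed $z$, or it keeps all signs and projects onto part of a crease or of $\partial\Pi$. A face that projects to a single point is a cube.

**The orientation.** A nonvertical edge is directed counterclockwise about the origin, unless it is radial. A radial edge is directed away from the origin, except on the creases of $\varphi_0^+$, where it is directed towards the origin.

A vertical edge *raises* $w_c$ if it is directed from $\sigma_c=-$ to $\sigma_c=+$. The raising edges are exactly the following, where $1\le i\le k$.

1. Over $z_{2i-1}$, raise $w_{2i-1}$ if $\sigma_1,\dots,\sigma_{2i-2}$ are all $+$.
2. Over $z_{2i}$, raise $w_{2i}$ if $\sigma_{2i-1}=+$ and $\sigma_1,\dots,\sigma_{2i-2}$ are all $-$.
3. Over $z_0$, raise $w_0$ if $\sigma_1,\dots,\sigma_{2k}$ are all $+$.
4. Over a point not on $\partial\Pi$, every vertical edge that changes $\sigma_0$ raises $w_0$.

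All other vertical edges are directed from $+$ to $-$.

**Proof of Theorem 4.1.** We begin with three observations.

*Observation 1: every face that projects to a point satisfies (a).* In such a cube, all coordinates except at most one are oriented uniformly. Moving first in the uniform coordinates, and then in the remaining one, leads to the unique sink.

*Observation 2: a face $F$ satisfies (a) if its projection $S$ lies in a closed sector with apex at the origin and angle less than $\pi$.* We may assume $S\ne\{0\}$. Let $\rho$ be the last ray from the origin, in counterclockwise order, that meets $S\setminus\{0\}$. Let $F'$ be the face of $F$ over $\rho$.

Consider a vertex $(z,w)$ of $F$ outside $F'$. The linear form $\det(z,\cdot)$ vanishes there and is positive somewhere on $F$. Hence some edge of $F$ increases it, and this edge is outgoing and increases the angle. So every vertex can reach $F'$, and every sink of $F$ lies in $F'$.

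The nonvertical edges of $F'$ all point the same way along $\rho$. By Observation 1, $F'$ therefore has a unique sink $v$, reachable from all its vertices. If $v$ is not over the origin, the edges of $F$ joining it to vertices outside $F'$ come from smaller angles and are incoming. If $v$ is over the origin, then $\rho$ carries a crease of $\varphi_0^+$, and all nonvertical edges at $v$ are incoming. In both cases $v$ is a sink of $F$.

*Observation 3: from any vertex over $\partial\Pi$, a directed path reaches a vertex with $\sigma_0=+$.* We can circle $\partial\Pi$ without changing any sign. Over $z_0$ we can lower any $w_c$ with $c\ge1$.

Inductively, we make $\sigma_1,\dots,\sigma_{2i}$ all positive as follows. Make the first $2i-2$ signs positive and raise $w_{2i-1}$. Lower those $2i-2$ coordinates and raise $w_{2i}$. Then make the first $2i-2$ signs positive again. For $i=k$, rule 3 now applies.

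We prove (a). Observation 2 covers every face whose projection misses the origin. It also covers every face contained in a facet that belongs to $\varphi_0^+$ or $\varphi_0^-$.

Any other face $F$ is an intersection of facets $\sigma w_c+1=M$ with $c\ge1$, where the empty intersection is $P$. Its projection $S$ is $\Pi$ or an intersection of triangles, and has the origin in its interior. Let $v^*$ be the sink of the cube in $F$ with $z=0$ and $\sigma_0=+$. All nonvertical edges at $v^*$ are incoming, so $v^*$ is a sink of $F$. It remains to reach $v^*$ from every vertex $v$ of $F$; uniqueness then follows.

The vertex $v$ lies on a facet $G$ that belongs to $\varphi_0^{\sigma_0}$. We apply Observation 2 to $F\cap G$.

- If $\sigma_0=+$, we reach $v^*$.
- If $\sigma_0=-$, we reach a vertex over $\partial S$. When $S=\Pi$, Observation 3 leads to $\sigma_0=+$. Otherwise we follow $\partial S$ counterclockwise to a corner of $S$. By genericity this corner is on no crease of $\varphi_0^-$, so a vertical edge there changes $\sigma_0$. By rule 4 it raises $w_0$.

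This proves (a).

For (b), start over $z_0$ with all signs negative. While $\sigma_0=-$, every edge joining a vertex over $\partial\Pi$ to a vertex over the interior is directed towards $\partial\Pi$. The sink has $\sigma_0=+$, so every path to it must use rule 3.

Let $t_i$ be the least number of raisings of $w_1,\dots,w_{2i}$ needed to pass from all these signs negative to all positive, with $t_0=0$. Such a passage raises $w_{2i}$. At some earlier moment it raises $w_{2i-1}$, and the first $2i-2$ signs are then positive. When $w_{2i}$ is raised, these signs are all negative, and they must become positive once more. Hence $t_i\ge2t_{i-1}+2$, and so $t_k\ge2^{k+1}-2$. Raising $w_0$ takes one more edge. ∎

**Remark 4.2** *By Theorem 2.3, for large $k$ this oriented graph is not the graph of a primal nondegenerate oriented matroid program with at most $18k+7$ variables. Theorem 4.1 is therefore not a lower bound for oriented matroids. It shows that a proof of Theorem 2.3 must use more than the faces of the feasible region. Ours uses its relaxations.*

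## 5 Summary

Every oriented matroid program can be solved from any feasible basis by $2^{O(\sqrt m)}$ simplex pivots, whether or not it is degenerate or has cycles. For nondegenerate programs of cycle width $\kappa$, a quasi-polynomial number times $2^{O(\sqrt\kappa)}$ suffices. For dual nondegenerate programs with an optimum, protecting $k$ variables along an admissible sequence from a feasible basis costs a factor that depends on $k$ alone. For orientations of simple polytopes in which all faces merely have unique, reachable sinks, shortest paths can be exponential.

These results fall short of determining the order of growth asked for in (\*). We have no oriented matroid program that needs more than a quasi-polynomial number of simplex pivots.

**Open Problem 5.1** *Does every oriented matroid program have a simplex sequence of quasi-polynomial length from each feasible basis to a terminal basis?*

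By Theorem 2.6, a nondegenerate counterexample would need a cycle width that grows faster than every power of $\log(m+n)$.

We have also not shown how to find a short sequence without first solving the program.

**Open Problem 5.2** *Is there a pivot algorithm, possibly randomized, that solves every oriented matroid program while inspecting only a subexponential number of dictionaries?*
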